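\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}

\title{Constant-Factor Optimality and the Required Number of Suppliers in Multi-Sourcing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a periodic review inventory system with backlogging, i.i.d.\ demand of finite mean, and any number of suppliers that differ in price and deterministic lead time. Prices are measured above the lowest one, the holding cost is $1$, and the backlog cost is $p\ge1$. We determine the optimal cost-rate up to an absolute constant factor and give an explicit policy that is within such a factor of optimal. We then ask what is lost by retaining only the best $k$ suppliers. When a simple index of the left tail of demand is bounded, the worst-case cost ratio for large $p$ has exact order $(p/\log p)^{1/3}$ for $k=2$ and $(\log p/\log\log p)^{1/(k-2)}$ for each $k\ge3$. On the order of $\log\log p$ suppliers are then necessary and sufficient for a bounded ratio. Without the tail condition, no fixed number suffices. We also show that the Projected Expedited Inventory Position policy is within an absolute constant factor of optimal in every dual-sourcing system of this kind. The constants in our proofs are large and are not optimized.
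\end{abstract}

\noindent\textbf{Key words:} multi-sourcing; dual-sourcing; inventory; projection policies; approximation guarantees; high service

\section{Introduction}

Many firms can obtain the same item in several ways. Goods made overseas can travel by sea, rail, or air, and a spare part may also be bought locally or printed on site. Each option has its own price and lead time, and each one that stays open has to be contracted and managed. A firm must therefore decide how many suppliers to retain and how to divide its orders among them.

We study both decisions in the standard model. There is one item, inventory is reviewed periodically, demands are independent and identically distributed (i.i.d.), and shortages are backlogged. Lead times are deterministic and all costs are linear. Throughout, the holding cost is $1$ and the backlog cost is $p\ge1$, so the newsvendor service level $p/(1+p)$ is at least one half.

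Nearly all theory for this model concerns two suppliers. Even then the optimal policy depends on the whole pipeline (Whittemore and Saunders 1977), and research has turned to heuristics with guarantees. Moradi et al.\ (2026) introduce the Projected Expedited Inventory Position (PEIP) policy and prove that it is asymptotically optimal for long regular lead times and for high service levels. Hu (2027) proves that the better of two other policy families is always within a factor $e/(e-1)$ of optimal. We know of no published guarantee of this kind for three or more suppliers, and of no bound on what a firm loses by confining itself to two.

The analysis of Moradi et al.\ suggests a way into these questions, because each of their limits makes one supplier trivial. A very slow supplier is good only for a standing order, and a very expensive one is not needed at all. They prove the second fact by enclosing the optimal cost between the costs of two single-supplier systems. Their limit keeps lead times and demand fixed, and it might suggest that high service calls for few suppliers. We develop a comparison with single-supplier systems that is uniform over all lead times, prices, and demand distributions. It shows that, in the worst case, the required number of suppliers grows with the service level, although very slowly.

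The mechanism is as follows. A fast supplier with a high premium must be used rarely, so a layer of safety stock has to separate it from the next slower supplier. One layer of the natural size can raise the probability of a shortfall to a constant power, but in general no further. About $\log\log p$ layers are therefore needed to reach probability $1/p$. The main difficulty is to prove that no policy can share stock between these layers to a significant degree. We do so by testing an arbitrary policy against demand that is unusually high on several time scales at once.

Our contributions, all for $p\ge1$, are threefold.
\begin{enumerate}
\item For any number of suppliers and any i.i.d.\ demand with finite mean, we express the optimal cost-rate, up to an absolute constant factor, as a short sum of newsvendor costs plus the value of a static convex program. An explicit policy is within an absolute constant factor of optimal (Theorem~\ref{thm:main}).
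\item With two suppliers, the best PEIP policy is within an absolute constant factor of optimal for all lead times, premiums, and demand distributions with finite mean (Theorem~\ref{thm:peip}).
\item We find the exact order in $p$ of the worst-case loss from retaining only $k$ suppliers, for every $k$ (Theorem~\ref{thm:number}). The loss is polynomial in $p$ with two suppliers and less than logarithmic with three. This result requires a bound on an index of the left tail of demand. One absolute bound covers all infinitely divisible demand, and the requirement cannot be dropped (Proposition~\ref{prop:tail}).
\end{enumerate}
These results identify orders of magnitude. Our constants are too large to certify a small optimality gap in a given instance.

Section~\ref{sec:lit} discusses related work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:policy} constructs the policy. Sections~\ref{sec:main}, \ref{sec:peip}, and \ref{sec:number} prove the three theorems, and Section~\ref{sec:end} concludes.

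\section{Positioning in the Literature}\label{sec:lit}

Svoboda et al.\ (2021) survey inventory models with several suppliers. Order-up-to rules are optimal for two suppliers with consecutive lead times (Fukuda 1964), but this can fail for three (Feng et al.\ 2006). Song and Zipkin (2009) evaluate a family of multi-source policies exactly under Poisson demand. Our ordering rules combine two known ingredients: the standing order of the Tailored Base-Surge (TBS) policy (Allon and Van Mieghem 2010) and the nested inventory positions of the Dual-Index policy (Veeraraghavan and Scheller-Wolf 2008). What is new is the selection of suppliers and the comparison with the optimum.

For two suppliers, TBS is asymptotically optimal for long regular lead times (Xin and Goldberg 2018). Projection policies go back to van Jaarsveld and Arts (2024) for lost sales and to Moradi et al.\ (2026) for dual-sourcing. Xin (2022) and Tong and Xu (2026) obtain constant factors under Poisson demand when the lead time and the premium grow in proportion. The closest work is Hu (2027), whose factor $e/(e-1)$ holds for all costs and all i.i.d.\ demand with finite mean. For two suppliers that result is much sharper than ours, and it covers $p<1$. It does not treat the PEIP policy or a third supplier. Hu also shows that neither TBS nor Dual-Index policies have a constant guarantee, so Theorem~\ref{thm:peip} separates PEIP from both.

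Our proofs borrow several ideas. The one-scale case of Lemma~\ref{lem:product} is a multi-supplier form of the newsvendor bounds of Xin (2022) and Hu (2027). Lemma~\ref{lem:stop} is related to the optimal stopping argument of Hu (2027) and to the demand events of Tong and Xu (2026). Demand with rare drops of many sizes, as in Proposition~\ref{prop:tail}, is used by Hu against Dual-Index policies. The comparison policy in Section~\ref{sec:peip} is the capped base-stock rule of Xin (2021). Lemma~\ref{lem:layer} uses the stopping argument of Hoffmann-J{\o}rgensen (1974), and the doubly exponential scales resemble those of chaining (Talagrand 2005).

\section{Notation and Problem Formulation}\label{sec:model}

The demands $D_1,D_2,\dots$ are i.i.d., non-negative, and not constant, with mean $\mu<\infty$. There are finitely many suppliers. Supplier $i$ has lead time $l_i\in\N_0$, and we put $w_i=l_i+1$. As usual, prices are premiums over the cheapest supplier, which has label $0$. Thus $c_i\ge c_0=0$.

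Let $\F_t$ be generated by $D_1,\dots,D_t$ and by an independent randomization. A policy places integrable, $\F_{t-1}$-measurable orders $Q^i_t\ge0$. The net inventory at the end of period $t$ is
\[
I_t=I_{t-1}+\sum\nolimits_iQ^i_{t-l_i}-D_t .
\]
The initial inventory and pipeline are constants chosen with the policy. With $x^\pm=\max(\pm x,0)$, the cost-rate is
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\Big[\sum\nolimits_ic_iQ^i_t+I_t^++pI_t^-\Big],\qquad p\ge1 .
\]
Its infimum over all policies is $C^*$. Its infimum over policies that use a fixed set of at most $k$ suppliers, at the same premiums, is $C^*_k$. We write $f\lesssim g$ if $f\le Kg$ for an absolute constant $K$, and $f\asymp g$ if also $g\lesssim f$.

Put $\xi_t=D_t-\mu$, $X_n=\xi_1+\dots+\xi_n$, and $M_n=\max_{0\le j\le n}X_j$. For $\theta>0$ and $n\in\N$ define the newsvendor cost
\begin{align}
B(\theta,n)&=\min_y\E\big[(y-X_n)^++\theta(X_n-y)^+\big]=\min_y\big\{y+(1+\theta)\E(X_n-y)^+\big\}\label{eq:B}\\
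&=\max\big\{\E[ZX_n]:0\le Z\le1+\theta,\ \E Z=1\big\}.\label{eq:dual}
\end{align}
This is the optimal cost-rate of a single-supplier system with lead time $n-1$ and backlog cost $\theta$. The maximizer in \eqref{eq:dual} can be taken to be a function of $X_n$. These formulas show that $B$ is positive and non-decreasing in both arguments, and that for $x\ge1$, $m\in\N$, and $z>1$,
\begin{equation}\label{eq:rules}
B(x\theta,n)\le xB(\theta,n),\quad B(\theta,mn)\le mB(\theta,n),\quad mB(z-1,n)\le B(z^m-1,mn).
\end{equation}
The last inequality follows by multiplying the maximizers of $m$ independent blocks.

By \eqref{eq:B}, $B$ does not increase when $\xi$ is replaced by a variable that is smaller in convex order. We use two standard examples of such a variable. One is a centered independent summand of $\xi$. The other is $f(\xi)-\E f(\xi)$ for a non-decreasing $1$-Lipschitz function $f$.

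Two further quantities will describe the cost of our policy. With $e(a)=\E(\xi-a)^+$ and $v(a)=\operatorname{Var}(\xi\wedge a)$, let
\[
L(u,n)=\min_{y\ge0}\big\{y+u\,\E(M_n-y)^+\big\},\qquad \Psi(c,a)=c\,e(a)+\sqrt{2c\,v(a)} .
\]
Finally, the \emph{left-tail index} of demand is
\[
\kappa=\sqrt{\E[(\xi^-)^2]}\big/\E[\xi^-]\ge1 .
\]
It is always finite because $\xi^-\le\mu$. It is large when demand is usually steady but occasionally collapses. The next four lemmas are proved in the appendix.

\begin{lemma}\label{lem:tails}
Let $\theta\ge1$ and $b=B(\theta,n)$. Then:
\begin{enumerate}
\item[(a)] $\E(X_n-b)^+\le b/\theta$ and $\P\{M_n\ge2b\}\le1/\theta$;
\item[(b)] $\sqrt n\,\E|\xi|\le6b$, $\;n\E(|\xi|-12b)^+\le12b$, and $n\E[(|\xi|\wedge a)^2]\le36b^2+6ab$ for all $a>0$;
\item[(c)] $n\,e(25b)\le b/\theta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:layer}
Let $\theta\ge2$, $\theta'\ge1$, and $R\ge1$. If $0\le u\le\theta^R$ and $un\le\theta'n'$, then
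\[
L(u,n)\lesssim R\,\big(B(\theta,n)+B(\theta',n')\big).
\]
Moreover, $\E M_n\le L(\theta,n)\asymp B(\theta,n)$ for every $\theta\ge1$.
\end{lemma}

\begin{lemma}\label{lem:psi}
Let $\theta\ge1$ and $b=B(\theta,n)$. If $q\in\N$ satisfies $q\le n$ and $2^q\le1+\theta$, then $\Psi(2\theta n,25b)\lesssim\kappa\sqrt{\theta/q}\;b$. The choice $q=1$ is always allowed.
\end{lemma}

\begin{lemma}\label{lem:id}
If demand is infinitely divisible, then $\kappa\lesssim1$.
\end{lemma}

Lemma~\ref{lem:id} covers Poisson, compound Poisson, negative binomial, and gamma demand, with or without a constant base demand.

\section{The Base-Surge Multi-Index Policy}\label{sec:policy}

We first state the ordering rules and bound their cost. We then explain how to choose the suppliers and parameters.

\subsection{Order Placement Rules}

Under the Base-Surge Multi-Index (BSMI) policy, supplier $0$ delivers a standing order $r\in[0,\mu]$ in every period. In addition there are $m$ \emph{channels} with integer horizons $n_1>\dots>n_m\ge1$. Channel $j$ is served by a supplier with $w_i\le n_j$, whose premium we denote by $\gamma_j$. An order that channel $j$ decides on in period $t$ is passed to that supplier so as to arrive in period $t+n_j-1$.

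The index of channel $j$ projects the net inventory to that period:
\[
Y^j_t=I_{t-1}+(\text{all deliveries scheduled for periods }t,\dots,t+n_j-1)-n_j\mu .
\]
Given levels $s_1\ge\dots\ge s_m$, the channels act in the order $m,\dots,1$, and channel $j$ orders the least amount that brings $Y_t^j$ to at least $s_j$. From now on $Y^j_t$ denotes the value after ordering. We start with no channel orders outstanding and with $Y^1_1=s_1$. For $m=1$ this is a TBS policy.

We use the following bound of Kingman (1962). If $O_1=0$ and $O_{t+1}=(O_t+\zeta_t)^+$ with i.i.d.\ increments of negative mean and finite variance, then $\E O_t\le\operatorname{Var}(\zeta)/(2|\E\zeta|)$ for all $t$.

\begin{proposition}\label{prop:cost}
Suppose that $n_{j+1}\le n_j/2$ for $j<m$. Fix $a>0$ and $c\ge\gamma_1+n_1$, and let
\begin{equation}\label{eq:r}
r=\Big(\mu-e(a)-\sqrt{v(a)/(2c)}\Big)^+ .
\end{equation}
Let $s_m$ be a minimizer in $B(p,n_m)$, and let $s_j=s_{j+1}+2y_j$, where $y_j$ is a minimizer in $L(\gamma_{j+1}/n_j,n_j)$. Then the cost-rate of the BSMI policy is at most
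\[
\Psi(c,a)+4\sum_{j<m}L(\gamma_{j+1}/n_j,n_j)+B(p,n_m).
\]
\end{proposition}

\begin{proof}
Put $\delta=\mu-r$, and let $H^j_t\ge0$ be the channel orders that are decided by period $t$ and due after period $t+n_j-1$. Then $Y^1_t-Y^j_t=H^j_t-(n_1-n_j)\delta$. We claim that
\begin{equation}\label{eq:inv}
Y^1_t-Y^j_t\le s_1-s_j\qquad\text{for all $t$ and $j$.}
\end{equation}
This is clear for $t=1$ and for $j=1$. We use induction on $t$ and, within a period, on $j$. If no channel $j'<j$ orders in period $t$, then $H^j_t\le H^j_{t-1}$ and \eqref{eq:inv} persists. If some $j'<j$ orders, then $Y^{j'}_t=s_{j'}$, so \eqref{eq:inv} for $j'$ gives $Y^1_t\le s_1$. Since $Y^j_t\ge s_j$, the claim follows.

By \eqref{eq:inv}, the overshoot $O_t=Y^1_t-s_1$ is zero whenever any channel orders. Hence $O_{t+1}=(O_t+r-D_t)^+$. Replacing $D_t$ by $\mu+\xi_t\wedge a$ can only increase $O_t$, so Kingman's bound gives $\E O_t\le\sqrt{c\,v(a)/2}$. (If $r=0$, then $O_t=0$.) The channels together therefore order at mean rate $\delta$, and
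\begin{equation}\label{eq:top}
\E O_t+(\gamma_1+n_1)\delta\le\Psi(c,a).
\end{equation}

Next fix $j<m$ and put $d=n_j-n_{j+1}\ge n_j/2$. For $t>d$, the indices $Y^j_{t-d}$ and $Y^{j+1}_t$ refer to the same period. If $U_t$ is the total ordered by channel $j+1$ in periods $t-d+1,\dots,t$, then
\[
Y^{j+1}_t\ge s_j-(\xi_{t-d}+\dots+\xi_{t-1})+U_t .
\]
When that channel orders in period $t$, the left side is $s_{j+1}$, so $U_t\le\xi_{t-d}+\dots+\xi_{t-1}-2y_j$. Apply this to its last order in a block of $d$ periods, and split the sum at the start of the block. The total ordered in the block is at most $(M'-y_j)^++(M''-y_j)^+$, where $M'$ and $M''$ are distributed as $M_d$. The mean order rate of channel $j+1$ is thus at most $(4/n_j)\E(M_{n_j}-y_j)^+$.

Finally, $I_{t+n_m-1}=Y^m_t-(\xi_t+\dots+\xi_{t+n_m-1})$ and $s_m\le Y^m_t\le s_1+O_t+n_1\delta$. Since $I^++pI^-=I+(1+p)I^-$, the expected holding and backlog cost is at most
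\[
B(p,n_m)+2\sum_{j<m}y_j+\E O_t+n_1\delta .
\]
Adding the premiums and using \eqref{eq:top} completes the proof.
\end{proof}

A standing order works off a large drop in demand only slowly. We therefore allow parts of it to be cancellable. Write $D_t=D^\circ_t-\sum_iA^i_t$, where each $A^i_t\ge0$ is a bounded function of $D_t$, and run the policy as if demand were $D^\circ_t$. A \emph{cancellation stream} moves an amount $\varrho_i>\E A^i$ of the standing order to supplier $i$. Starting from $U_1=0$, it reduces that order by $\min(\varrho_i,U_t+A^i_t)$ in period $t+1$, and carries forward $U_{t+1}=(U_t+A^i_t-\varrho_i)^+$. This is feasible if $\sum_i\varrho_i\le r$.

\begin{lemma}\label{lem:stream}
With cancellation streams, the cost-rate exceeds that of the underlying policy under demand $D^\circ$ by at most
\[
\sum_i\Big(c_i(\varrho_i-\E A^i)+w_i\E A^i+\frac{\E[(A^i)^2]}{2(\varrho_i-\E A^i)}\Big).
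\]
\end{lemma}

\begin{proof}
Stream $i$ adds $U_{t-l_i}+A^i_{t-l_i}+\dots+A^i_t\ge0$ to $I_t$. Kingman's bound controls $\E U_t$ by the last term. In particular $\E U_t$ is bounded, so the stream orders at mean rate $\varrho_i-\E A^i$.
\end{proof}

\subsection{Selection Procedure}\label{sec:select}

The channels are chosen from prices and lead times alone. For $\theta>0$ let
\[
F(\theta)=\min_i\,(w_i+c_i/\theta),\qquad n(\theta)=\lfloor F(\theta)\rfloor,
\]
and let $i(\theta)$ attain the minimum. The function $F$ is continuous and non-increasing, $\theta F(\theta)$ is increasing, and $n(\theta)\le F(\theta)<2n(\theta)$. Since $w_i$ is a positive integer,
\begin{equation}\label{eq:pick}
w_{i(\theta)}\le n(\theta),\qquad c_{i(\theta)}\le\theta\,n(\theta).
\end{equation}

Fix $\bar\theta\ge2$ and $R\ge5$, and put $\theta_1=\min(\bar\theta,p)$. While $\theta_j<p$, let $\theta_{j+1}$ be the smallest $\theta\in(\theta_j,p]$ with
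\begin{equation}\label{eq:step}
F(\theta)\le F(\theta_j)/4\qquad\text{and}\qquad\theta F(\theta)\ge\theta_j^RF(\theta_j),
\end{equation}
and let $\theta_{j+1}=p$ if there is none. The sequence ends with $\theta_m=p$. Define
\[
n_j=n(\theta_j),\qquad b_j=B(\theta_j,n_j),\qquad\Sigma=b_1+\dots+b_m .
\]
For $j\le m-2$, \eqref{eq:step} holds at $\theta_{j+1}$, and so
\begin{equation}\label{eq:growth}
n_{j+1}\le n_j/2,\qquad\theta_{j+1}n_{j+1}\ge\theta_j^4n_j,\qquad\theta_{j+1}\ge\theta_j^R .
\end{equation}
Channel $j$ has horizon $n_j$ and supplier $i(\theta_j)$. We omit channel $m$ if $m\ge2$ and $n_m>n_{m-1}/2$. The other parameters are those of Proposition~\ref{prop:cost} with $c=2\theta_1n_1$ and $a=25b_1$.

\begin{proposition}\label{prop:select}
The selected policy costs at most $\Psi(2\theta_1n_1,25b_1)+KR\Sigma$ for an absolute constant $K$. This bound is $\lesssim(\kappa\bar\theta^{1/2}+R)\Sigma$. If $k\ge2$ and $\bar\theta^{R^{k-2}}\ge p$, the policy uses at most $k$ suppliers.
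\end{proposition}

\begin{proof}
Fix $j<m$ and put $u=\theta_{j+1}n_{j+1}/n_j$, so that $\gamma_{j+1}/n_j\le u$ by \eqref{eq:pick}. By continuity and the choice of $\theta_{j+1}$, the inequalities in \eqref{eq:step} cannot both hold strictly at $\theta_{j+1}$. This leaves two cases.

If $\theta_{j+1}F(\theta_{j+1})\le\theta_j^RF(\theta_j)$, then $u\le\theta_j^{R+1}$, and Lemma~\ref{lem:layer} gives $L(u,n_j)\lesssim R(b_j+b_{j+1})$. If $F(\theta_{j+1})\ge F(\theta_j)/4$, then $n_j\le8n_{j+1}$. As $u\le\theta_{j+1}$, we get $L(u,n_j)\lesssim B(\theta_{j+1},n_j)\le8b_{j+1}$.

The last term in Proposition~\ref{prop:cost} is at most $2b_m$, whether or not channel $m$ is omitted. This proves the first bound, and Lemma~\ref{lem:psi} gives the second.

At most $m+1$ suppliers are used. If $m\ge k$, then \eqref{eq:growth} gives $p>\theta_{k-1}\ge\bar\theta^{R^{k-2}}$, which proves the last claim.
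\end{proof}

Cancellations remove the dependence on $\kappa$. For a vector $\lambda\ge0$ of order rates put $\Lambda(x)=\sum_i\lambda_i(x-w_i)^+$. Define the convex program
\begin{equation}\label{eq:Delta}
\Delta=\min\Big\{a+\sum_ic_i\lambda_i+\sum_{n\ge1}\E\big(\xi^--a-\Lambda(n)\big)^+:\ a\ge0,\ \lambda\ge0,\ \sum_i\lambda_i=\mu\Big\}.
\end{equation}
The terms with $n>\max_iw_i$ vanish because $\xi^-\le\mu$.

\begin{proposition}\label{prop:cancel}
Let $\bar\theta=2$ and $R=5$. A minimizer of \eqref{eq:Delta} determines a BSMI policy with cancellation streams whose cost-rate is $\lesssim\Sigma+\Delta$.
\end{proposition}

\begin{proof}
Let $(a,\lambda)$ be a minimizer. Put $a'=a+100b_1$, $A=(\xi^--a')^+$, and $D^\circ=D+A=\max(D,\mu-a')$. Lemma~\ref{lem:tails}(b) gives $\E A\le12b_1$. Apply the selection procedure to $D^\circ$ and mark its quantities by a circle. The channels are unchanged, and $b_j^\circ\le b_j$ by convex order.

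Since $\xi^\circ\ge-a'-\E A$, we have $|\xi^\circ\wedge25b_1^\circ|\le|\xi^\circ|\wedge2a'$. Lemma~\ref{lem:tails} then gives
\[
n_1v^\circ(25b_1^\circ)\le36b_1^2+12a'b_1\le a'^2/8,\qquad\theta_1n_1e^\circ(25b_1^\circ)\le b_1 .
\]
Hence $\Psi^\circ(2\theta_1n_1,25b^\circ_1)\le2a'$, and by Proposition~\ref{prop:select} the cost-rate under $D^\circ$ is $\lesssim\Sigma+\Delta$. Also, \eqref{eq:r} gives $r\ge\mu-a'/2$.

If $a'\ge\mu$, then $A=0$ and we are done. Otherwise $r\ge\mu/2$ and $\E A\le\mu/4$. Split $A$ into the parts $A^i=\lambda_i(x-w_i)^+$, where $x\ge0$ solves $\Lambda(x)=A$. For each $i$ with $\lambda_i>0$ use a stream with $\varrho_i=\E A^i+\lambda_i/4$. Then $\sum_i\varrho_i\le r$. We have $(A-\Lambda(s))^+=\sum_i(A^i-\lambda_i(s-w_i)^+)^+$ for all $s\ge0$, and $\Lambda(0)=\Lambda(1)=0$. Therefore
\[
\sum_{i:\lambda_i>0}\Big(w_iA^i+\frac{(A^i)^2}{2\lambda_i}\Big)=\int_0^\infty(A-\Lambda(s))^+ds\le2\sum_{n\ge1}(A-\Lambda(n))^+ .
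\]
By Lemma~\ref{lem:stream}, the streams add at most $8\Delta$.
\end{proof}

\section{Constant-Factor Optimality for Any Number of Suppliers}\label{sec:main}

We now show that every policy pays a constant fraction of both $\Sigma$ and $\Delta$. Fix a period $t$, and say that the demand and the orders of period $t+1-\alpha$ have \emph{age} $\alpha$. An order of age $\alpha$ is $\F_{t-\alpha}$-measurable. If it is placed with supplier $i$, it has arrived by period $t$ exactly when $\alpha\ge w_i$. For every policy and all large $t$,
\begin{equation}\label{eq:decomp}
I_t=K_{t,n}+\sum_i\sum_{\alpha=w_i}^{n-1}Q^i_{t+1-\alpha}-\sum_{\alpha=1}^n\xi_{t+1-\alpha},
\end{equation}
where $K_{t,n}$ is $\F_{t-n}$-measurable.

Call a pair $(\theta,n)$ \emph{supporting} if $0<\theta\le p$ and $c_i\ge\theta(n-w_i)$ for all $i$. The pairs $(\theta,n(\theta))$ with $\theta\le p$ are supporting, and so is $(p,1)$. The next two results do not use $c_0=0$, so they also apply to any subset of the suppliers.

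\begin{lemma}\label{lem:product}
Let $(\theta_j,n_j)$, $j=1,\dots,m$, be supporting pairs with $n_1>\dots>n_m>n_{m+1}=0$. Let $z_j>1$ satisfy $z_1\cdots z_j-1\le\epsilon_j\theta_j$ for all $j$. Then
\[
\sum_{j=1}^mB(z_j-1,n_j-n_{j+1})\le\max\Big(1,\sum_j\epsilon_j\Big)C^* .
\]
In particular, $B(\theta,n)\le C^*$ for every supporting pair.
\end{lemma}

\begin{proof}
Let $Z_j\in[0,z_j]$ be a maximizer in \eqref{eq:dual} for the demands with ages in $(n_{j+1},n_j]$, and let $Z=Z_1\cdots Z_m$. Multiply \eqref{eq:decomp} for $n=n_1$ by $Z-1$. Since $Z$ has mean one and is independent of $K_{t,n_1}$,
\[
\sum_jB(z_j-1,n_j-n_{j+1})=\E[(1-Z)I_t]+\sum_i\sum_{\alpha=w_i}^{n_1-1}\E[(Z-1)Q^i_{t+1-\alpha}] .
\]
Here $(1-Z)I_t\le I_t^++\epsilon_mpI_t^-$.

Consider an order $Q$ of age $\alpha\in[n_{j+1},n_j)$. Both $Q$ and $Z_1\cdots Z_j$ are $\F_{t-n_{j+1}}$-measurable, and the remaining factors of $Z$ are independent of this $\sigma$-field. Thus $\E[(Z-1)Q]\le\epsilon_j\theta_j\E Q$. For supplier $i$, at most $(n_j-w_i)^+\le c_i/\theta_j$ ages in the sum lie in this range. When we sum over $t\le T$, each $\E Q^i_s$ therefore receives total weight at most $c_i\sum_j\epsilon_j$. Divide by $T$ and let $T\to\infty$.

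The last claim is the case $m=1$, $z_1=1+\theta$, $\epsilon_1=1$.
\end{proof}

The next result says that the costs of well separated scales add up.

\begin{proposition}\label{prop:chain}
Let $(\theta_j,n_j)$, $j=1,\dots,m$, be supporting pairs with $\theta_1\ge2$. Suppose that $n_{j+1}\le n_j/2$ and $\theta_{j+1}n_{j+1}\ge\theta_j^4n_j$ for $j<m$. Then $\sum_jB(\theta_j,n_j)\lesssim C^*$.
\end{proposition}

\begin{proof}
The hypotheses give $\theta_{j+1}\ge2\theta_j^4$. Put $\theta_0=1$, $u_j=\theta_j/\theta_{j-1}^2$, and $z_j=1+u_j$. Then $u_j\ge2$ and $u_j^2\ge\theta_j$. By induction,
\[
z_1\cdots z_j\le\min(2\theta_j,\,4\theta_j/\theta_{j-1}).
\]
Lemma~\ref{lem:product} thus applies with $\epsilon_j=4/\theta_{j-1}$, and $\sum_j\epsilon_j\le7$. Put $x_j=B(u_j,n_j)$. Since $n_j\le2(n_j-n_{j+1})$, \eqref{eq:rules} gives $\sum_jx_j\le14C^*$.

For $j<m$ we have $\theta_j\le u_j^2$ and $\theta_jn_j\le u_{j+1}n_{j+1}$. Lemma~\ref{lem:layer} yields
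\[
B(\theta_j,n_j)\lesssim L(\theta_j,n_j)\lesssim x_j+x_{j+1}.
\]
The term with $j=m$ is at most $C^*$ by Lemma~\ref{lem:product}.
\end{proof}

Drops in demand require a different test.

\begin{lemma}\label{lem:stop}
For a policy with finite cost-rate $C$ there is a vector $\lambda\ge0$ with $\sum_i\lambda_i\le\mu$ and $\sum_ic_i\lambda_i\le C$ that has the following property. If $W_n=-X_n-\Lambda(n)$, then $\E[W_\tau;\tau\le\bar n]\le C$ for every $\bar n\in\N$ and every stopping time $\tau\ge1$ of $\xi_1,\xi_2,\dots$.
\end{lemma}

\begin{proof}
Because the cost-rate is finite, $\E I^+_{T+\max_il_i}$ is bounded along some sequence $T\to\infty$. Along it, $\sum_iT^{-1}\sum_{s\le T}\E Q^i_s\le\mu+o(1)$. Pass to a subsequence on which each of these averages converges, and call the limits $\lambda_i$.

Evaluate $\tau$ on the demands of ages $1,2,\dots$ at time $t$. Then $\{\tau=n\}$ is independent of $K_{t,n}$. Drop the non-negative orders in \eqref{eq:decomp}, and use the same identity to compute $\E K_{t,n}$. This gives
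\[
\E[I_t-\E I_t;\tau=n]\ge-\E[X_n;\tau=n]-\P\{\tau=n\}\sum_i\sum_{\alpha=w_i}^{n-1}\E Q^i_{t+1-\alpha},
\]
where $X_n$ is evaluated on the same reversed demands. The left sides sum over $n\le\bar n$ to at most $\E|I_t|\le\E[I_t^++pI_t^-]$. Averaging over $t\le T$ along the subsequence proves the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p\ge1$, let demand be i.i.d.\ with finite mean, and let the suppliers be arbitrary. With $\Sigma$ computed for $\bar\theta=2$ and $R=5$,
\[
C^*\asymp\Sigma+\Delta,
\]
and the policy of Proposition~\ref{prop:cancel} has cost-rate $\lesssim C^*$. The policy of Proposition~\ref{prop:select}, which has no cancellations, uses at most $2+\lceil\log_5\log_2(2p)\rceil$ suppliers and has cost-rate $\lesssim\kappa\,C^*$.
\end{theorem}

\begin{proof}
By \eqref{eq:growth}, Proposition~\ref{prop:chain} applies to the first $m-1$ selected pairs. Also $b_m\le C^*$. Hence
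\begin{equation}\label{eq:Sigma}
\Sigma\lesssim C^*\qquad\text{for all $\bar\theta\ge2$ and $R\ge5$.}
\end{equation}

To bound $\Delta$, take a policy with finite cost-rate $C$, and let $\lambda$ and $W$ be as in Lemma~\ref{lem:stop}. Stopping at $n$ exactly when $W_n>0$ shows that $\E W_n^+\le C$. Consequently $\E W_n^-\le C+\Lambda(n)$. Now let $\tau$ be the first $n$ with $W_n>4C$. Then $\E[W_\tau;\tau<\infty]\le C$, so $\P\{\tau<\infty\}\le1/4$. By Markov's inequality, the event
\[
\{\tau\ge n,\ W_{n-1}\ge-4C-4\Lambda(n-1)\}
\]
has probability at least $1/2$. It is independent of $\xi_n$, and on it $W_n\ge-\xi_n-4C-4\Lambda(n)$. If in addition $\xi_n^->8C+4\Lambda(n)$, then $\tau=n$. It follows that
\[
\sum_{n\ge1}\E\big(\xi^--8C-4\Lambda(n)\big)^+\le2C .
\]

The objective of \eqref{eq:Delta} is thus at most $14C$ at the point $(8C,4\lambda)$. If these rates sum to less than $\mu$, give the remainder to supplier $0$. If they sum to more, reduce them, slowest supplier first, until they sum to $\mu$. Every value $\Lambda(n)$ changed by this reduction remains at least $\mu\ge\xi^-$. Neither adjustment increases the objective, so $\Delta\le14C^*$.

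Propositions~\ref{prop:select} and~\ref{prop:cancel} now give all the claims.
\end{proof}

\section{Constant-Factor Optimality of the PEIP Policy}\label{sec:peip}

In this section there are two suppliers. The expedited supplier $1$ has premium $c\ge0$, and the lead time difference is $l=l_0-l_1\ge1$. Suppose that expedited orders raise the expedited inventory position to a level $S^e$. The overshoot above that level satisfies
\[
O_{t+1}=(O_t+x_t-D_t)^+,\qquad I_{t+l_1}=S^e+O_t-(D_t+\dots+D_{t+l_1}),
\]
where $x_t=Q^0_{t-l+1}$ is $\F_{t-l}$-measurable. We start with $O_1=0$ and $x_t=0$ for $t<l$.

The PEIP policy with projected overshoot $V>0$ chooses $x_t$ so that $\E[O_{t+1}\mid\F_{t-l}]=V$ for $t\ge l$. Proposition~1 of Moradi et al.\ (2026) states that a non-negative order achieves this in every period if one does so in the first period, as it does from our initial state. As in that paper, the PEIP family also contains $S^e=-\infty$, which is order-up-to control with the regular supplier alone.

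The key fact is that PEIP orders more from the regular supplier, on every sample path, than any rule whose projected overshoot never exceeds $V$.

\begin{lemma}\label{lem:peip}
Let $\lambda\in[0,\mu]$ and $y\ge0$, and let $V>0$ satisfy $V\ge3y+\E\max_{0\le n\le l}(-X_n-\lambda n)$. For a suitable $S^e$, the PEIP policy with projected overshoot $V$ costs at most
\[
B(p,w_1)+V+c\lambda+\frac{2c}{l}\,\E(M_l-y)^+ .
\]
\end{lemma}

\begin{proof}
Let $S^e$ be the newsvendor level for $w_1$ periods. Since $O_t\ge0$, the holding and backlog cost-rate is at most $B(p,w_1)+V$. The total expedited through period $T+1$ is $O_{T+1}+\sum_{t\le T}(D_t-x_t)$. It remains to bound this sum.

Put $r=\mu-\lambda+3y/l$. Consider a second system with the same start and demands, in which
\[
x'_t=\min\big\{r,\ lr-O'_{t-l+1}-x'_{t-l+1}-\dots-x'_{t-1}\big\},\qquad t\ge l .
\]
These orders are $\F_{t-l}$-measurable. They are non-negative because $O'_{s+1}\le O'_s+x'_s$. Unrolling the overshoot recursion for $l$ periods gives
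\[
O'_{t+1}\le\max_{0\le n\le l}(nr-D_{t-n+1}-\dots-D_t),
\]
and so $\E[O'_{t+1}\mid\F_{t-l}]\le V$.

We claim that $G_t=\sum_{s\le t}(x'_s-x_s)\le0$ almost surely. This holds for $t<l$. Assume it before period $t$, and recall that $O_{t+1}=\max_{0\le s\le t}\sum_{u=s+1}^t(x_u-D_u)$. On the event $\{G_t>0\}\in\F_{t-l}$, each non-empty sum is larger in the second system, by $G_t-G_s>0$. There $O'_{t+1}\ge O_{t+1}$, with strict inequality when $O_{t+1}>0$. As $V>0$, this gives $\E[O'_{t+1}\mid\F_{t-l}]>V$ on that event, which must therefore be null.

It now suffices to bound $N_t=\sum_{s\le t}(D_s-x'_s)$. For $t\ge l$, the definition of $x'_t$ is equivalent to
\[
N_t=\max\Big\{N_{t-1}+D_t-r,\ \max_{0\le s\le t-l}N_s+\sum_{u=t-l+1}^t(D_u-r)\Big\}.
\]
Unrolling this recursion yields disjoint random intervals $J\subseteq[1,T]$, each of length at least $l$, such that
\[
N_T\le D_1+\dots+D_{2l}+\sum_J\sum_{u\in J}(D_u-r).
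\]
Cut time into blocks of length $l$. An interval $J$ meets at most $3|J|/l$ blocks. The double sum is therefore at most $\lambda T$ plus the sum of $\sum_{u\in P}\xi_u-y$ over all non-empty intersections $P$ of an interval with a block. Each such $P$ contains the first or the last period of its block. A block thus contributes at most $(M'-y)^++(M''-y)^+$, with $M'$ and $M''$ distributed as $M_l$. Hence $\limsup_T\E N_T/T\le\lambda+(2/l)\E(M_l-y)^+$.
\end{proof}

\begin{theorem}\label{thm:peip}
In every dual-sourcing system with $p\ge1$ and i.i.d.\ demand of finite mean, some PEIP policy has cost-rate $\lesssim C^*$.
\end{theorem}

\begin{proof}
The pair $(p,w_1)$ is supporting, so $B(p,w_1)\le C^*$. If $c\ge pl$, then $(p,w_0)$ is supporting, and $S^e=-\infty$ gives an optimal policy.

Suppose that $l\le c<pl$ and put $\theta=c/l$. The pair $(\theta,l)$ is supporting. In Lemma~\ref{lem:peip} take $\lambda=0$ and let $y$ be a minimizer in $L(\theta,l)$. Time reversal gives $\E\max_{n\le l}(-X_n)=\E M_l$, so we may take $V=3y+\E M_l$. The cost is at most $C^*+4L(\theta,l)$, which is $\lesssim C^*$ by Lemmas~\ref{lem:layer} and~\ref{lem:product}.

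Suppose finally that $c<l$. Apply Lemma~\ref{lem:stop} to a policy with cost-rate $C\le2C^*$, and put $W'_n=-X_n-\lambda_1n$. For $n\le l$ we have $W'_n\le W_n$. If $\tau$ is the first time that $W'$ exceeds $2C$, then $\E[W'_\tau;\tau\le l]\le C$ and $\P\{\tau\le l\}\le1/2$. By the strong Markov property, $\bar V=\E\max_{0\le n\le l}W'_n$ satisfies $\bar V\le2C+C+\bar V/2$. Lemma~\ref{lem:peip} therefore applies with $\lambda=\lambda_1$, $y=0$, and $V=6C$.

Here $c\lambda_1\le C$. For the remaining term, let $n=\max(1,\lceil c\rceil)\le l$. The pair $(1,n)$ is supporting, and $\E M_l\le(2l/n)\E M_n$ by subadditivity. Thus $(2c/l)\E M_l\le4\E M_n\lesssim B(1,n)\le C^*$.
\end{proof}

\section{The Required Number of Suppliers}\label{sec:number}

Fix $\bar\kappa\ge2$. Let $\rho_k(p)$ be the supremum of $C^*_k/C^*$ over all finite sets of suppliers and all demand distributions with $\kappa\le\bar\kappa$. The worst instance may change with $p$, in contrast with the high service limit of Moradi et al.\ (2026).

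\begin{theorem}\label{thm:number}
Let $p\ge16$. Then $\rho_1(p)=\infty$, and
\[
\rho_2(p)=\Theta\Big(\big(p/\log p\big)^{1/3}\Big),\qquad
\rho_k(p)=\Theta\Big(\big(\log p/\log\log p\big)^{1/(k-2)}\Big)\quad(k\ge3),
\]
with constants that depend only on $k$ and $\bar\kappa$. The upper bounds are attained by BSMI policies, and for $k=2$ also by a PEIP policy. Moreover, uniformly in $k\ge3$,
\begin{equation}\label{eq:uniform}
(\log p)^{1/(2k+2)}\lesssim\rho_k(p)\lesssim\bar\kappa\,(\log p)^{1/(k-2)} .
\end{equation}
Hence $\rho_{k(p)}(p)$ stays bounded as $p\to\infty$ if and only if $k(p)=\Omega(\log\log p)$.
\end{theorem}

The next two subsections give the proof.

\subsection{Upper Bounds}

For $k\ge3$, let $R$ be the smallest number that is at least $5$ and satisfies $R^{k-2}\log R\ge\log p$. Take $\bar\theta=R$. Proposition~\ref{prop:select} and \eqref{eq:Sigma} give $C^*_k\lesssim\bar\kappa R\,C^*$. For fixed $k$, $R$ has order $(\log p/\log\log p)^{1/(k-2)}$. For all $k$, we have $R\le\max(5,(\log p)^{1/(k-2)})$.

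For $k=2$, fix $\theta\in[1,p]$ and use one channel, with supplier $i(\theta)$ and horizon $n(\theta)$. By Proposition~\ref{prop:cost} and Lemmas~\ref{lem:psi} and~\ref{lem:product}, its cost-rate is
\begin{equation}\label{eq:two}
\lesssim B(p,n(\theta))+\bar\kappa\sqrt{\theta/q}\;C^*
\end{equation}
for every $q\in\N$ with $q\le n(\theta)$ and $2^q\le1+\theta$. Put $\rho=(p/\log p)^{1/3}$, $\theta=p/\rho$, and $q=\lfloor\log_2\theta\rfloor$, so that $q\asymp\log p$.

If $n(\theta)\ge q$, then $B(p,n(\theta))\le\rho B(\theta,n(\theta))\le\rho C^*$ and $\theta/q\asymp\rho^2$. If $n(\theta)<q$, use $\theta'=\rho^2=\theta/\log p$ instead, with $1$ in place of $q$. Since $\theta F(\theta)$ is increasing,
\[
n(\theta')\le F(\theta)\log p\lesssim(\log p)^2\lesssim\rho,
\]
and so $B(p,n(\theta'))\le n(\theta')B(p,1)\lesssim\rho C^*$. In both cases \eqref{eq:two} is $\lesssim\bar\kappa\rho\,C^*$.

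By Theorem~\ref{thm:peip}, a PEIP policy on the same two suppliers does as well up to an absolute factor. (The channel's supplier is never slower than supplier $0$. If their lead times agree, take $S^e=-\infty$.)

\subsection{Worst-Case Instances}

Since $\rho_k\ge1$, only large $p$ needs attention when $k\ge2$. Let $\operatorname{Ber}(\nu)$ denote a Bernoulli variable with mean $\nu$. The instances for $k\ge2$ have demand
\[
D=p+\operatorname{Ber}(\nu)+G\cdot\operatorname{Ber}(\varepsilon/G),
\]
with independent summands, $\nu,\varepsilon\le1/2$, and $G\ge1$. We call the last summand a spike. The variable $\xi^-$ equals $\nu+\varepsilon$ with probability at least $1/4$ and is zero otherwise, so $\kappa\le2$. Also,
\[
e(1)\le\varepsilon,\qquad v(1)\le2(\nu+\varepsilon),\qquad B(p,1)\le1+2p\varepsilon .
\]
Each instance has an integer parameter $R$. We take $G$ so large that $R$ periods are free of spikes with probability at least $p/(1+p)$. The newsvendor for the spikes alone then stocks nothing, and so
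\begin{equation}\label{eq:spike}
B(p,R)\ge pR\varepsilon .
\end{equation}
We also use that any set of suppliers costs at least $\mu$ times its smallest premium. Indeed, under a policy with finite cost-rate, $\E I_T^-$ is bounded along a subsequence.

\paragraph{Two suppliers.}
Let $R=\lceil(p/\log p)^{1/3}\rceil$, $y=\sqrt{R\log p}$, $\nu=1/2$, and $\varepsilon=y/p$. There are three suppliers, with $(w,c)$ equal to $(\lceil p\rceil,0)$, $(R,R)$, and $(1,p)$.

Use the last two as channels with horizons $R$ and $1$. We have $\Psi(2R,1)\lesssim y$ and $B(p,1)\lesssim y$. By Hoeffding's maximal inequality, the centered Bernoulli walk exceeds $y$ within $R$ steps with probability at most $e^{-2y^2/R}=p^{-2}$. Thus $\E(M_R-y)^+\le Rp^{-2}+R\varepsilon$ and $L(p/R,R)\lesssim y$. Proposition~\ref{prop:cost} gives $C^*\lesssim y$.

Without the first supplier, the cost is at least $Rp\ge Ry$. Without the third, $(p,R)$ is supporting, and the cost is at least $Ry$ by \eqref{eq:spike}. Without the second, $(1,\lfloor p\rfloor)$ is supporting, and Lemma~\ref{lem:tails}(b) for the Bernoulli summand gives a cost $\gtrsim\sqrt p\asymp Ry$. Hence $\rho_2(p)\gtrsim R$.

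\paragraph{Three or more suppliers.}
Let $R\ge8$ be even, let $J\ge2$, and suppose that
\begin{equation}\label{eq:size}
5R^{J-1}\log R\le\log p .
\end{equation}
Put $g_0=1$, $g_1=R^2$, and $g_{j+1}=g_j^R$ for $j\ge1$. Let $N=Rg_J$, $\nu=1/N$, and $\varepsilon=1/p$. Condition \eqref{eq:size} ensures that $Ng_J\le p$. The $J+2$ suppliers are
\begin{gather*}
(w_0,c_0)=(Ng_1,0),\qquad(w_{J+1},c_{J+1})=(1,Ng_J),\\
(w_j,c_j)=(N/g_j,\,Ng_{j-1}),\qquad1\le j\le J .
\end{gather*}

Use suppliers $1,\dots,J+1$ as channels with horizons $w_j$. Then $\Psi(2N,1)\le6$ and $B(p,1)\le3$. For $1\le j\le J$,
\[
\E(M_{w_j}-1)^+\le(w_j\nu)^2+w_j\varepsilon=g_j^{-2}+w_j/p .
\]
Since $c_{j+1}/w_j=g_j^2$ and $c_{j+1}\le p$, we get $L(c_{j+1}/w_j,w_j)\le3$. Proposition~\ref{prop:cost} gives $C^*\le12J+9$.

Now consider a subset that omits some supplier.
\begin{itemize}
\item If it omits $0$, its cost is at least $N\ge R$.
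\item If it omits $J+1$, then $(p,R)$ is supporting, and its cost is at least $R$ by \eqref{eq:spike}.
\item If it omits $1$, then $(1,Ng_1)$ is supporting. The Bernoulli summand has variance at least $R^2/2$ over $Ng_1$ periods. Lemma~\ref{lem:tails}(b) with $a=1$ gives a cost $\gtrsim R$.
\item If it omits $j\in\{2,\dots,J\}$, then $(\theta^{(j)},n^{(j)})=(g_jg_{j-1},w_{j-1})$ is supporting. Indeed, slower suppliers have $w_i\ge n^{(j)}$, and faster ones have $c_i\ge Ng_j=\theta^{(j)}n^{(j)}$.
\end{itemize}
In the last case put $g=g_{j-1}\ge R^2$ and $s=R/2$. The Bernoulli count over $n^{(j)}$ periods has mean $1/g$. It equals $s$ with probability at least
\[
(n^{(j)}\nu/s)^s(1-\nu)^{n^{(j)}}\ge\tfrac12(sg)^{-s}\ge g^{-R}\ge1/\theta^{(j)} .
\]
Taking $Z$ in \eqref{eq:dual} proportional to the indicator of this event gives $B(\theta^{(j)},n^{(j)})\ge s-1\ge R/3$.

For fixed $k\ge3$, choose $J=k-1$. Any $k$ suppliers omit one, so $\rho_k(p)\gtrsim R/k$. The largest $R$ allowed by \eqref{eq:size} has order $(\log p/\log\log p)^{1/(k-2)}$.

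For \eqref{eq:uniform}, choose $J=2k+1$. Any $k$ suppliers omit at least $k$ of the indices $2,\dots,J$. For omitted indices $j<j'$ we have $n^{(j')}\le n^{(j)}/2$ and
\[
\theta^{(j')}n^{(j')}\ge Ng_j^8\ge(\theta^{(j)})^4n^{(j)} .
\]
Proposition~\ref{prop:chain} gives $C^*_k\gtrsim kR$, while $C^*\lesssim k$. Condition \eqref{eq:size} holds if $R^{2k+2}\le\log p$. This proves the lower bound in \eqref{eq:uniform}, which is trivial when no even $R\ge8$ qualifies.

\paragraph{One supplier.}
Let $D=n+\operatorname{Ber}(1/2)$, with suppliers $(w,c)=(n,0)$ and $(1,1)$. Proposition~\ref{prop:cost} gives $C^*\lesssim1$, while either supplier alone costs $\gtrsim\sqrt n$. This completes the proof of Theorem~\ref{thm:number}. \qed

\subsection{The Role of the Left Tail}

Rare drops in demand of very different sizes are best absorbed by cancellations at different suppliers. This is why Theorem~\ref{thm:number} needs a bound on $\kappa$.

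\begin{proposition}\label{prop:tail}
For every $k\ge1$ and $p\ge1$, the ratio $C^*_k/C^*$ is unbounded if $\kappa$ is unrestricted.
\end{proposition}

\begin{proof}
Let $R\ge2$ be an integer. Take $w_0=R^{k+1}$ and $(w_j,c_j)=(R^j,R^{-2j})$ for $1\le j\le k$. Let $D=d-\sum_{j=1}^kA^j$, where $d$ is a large constant and the $A^j=R^{3j}\operatorname{Ber}(R^{-4j})$ are independent. Each $A^j$ can be read off from $D$. Use a standing order $d$ and cancellation streams with $\varrho_j=\E A^j+R^{2j}$. Lemma~\ref{lem:stream} gives $C^*\le3k$.

Without supplier $0$, the cost is at least $R^{-2k}\mu$, which exceeds $R$ for large $d$. Without supplier $j\ge1$, the pair $(\theta,n)=(R^{1-3j},R^{j+1})$ is supporting. A drop of type $j$ occurs within $n$ periods with probability between $\theta/2$ and $\theta\le1/4$.

Consider the newsvendor that faces the sum of $n$ copies of $-A^j$. A level of at least $-R^{3j}/2$ incurs a holding cost of at least $\theta R^{3j}/4$. A lower level incurs at least that backlog cost. Thus $B(\theta,n)\ge R/4$, and $C^*_k/C^*\ge R/(12k)$.
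\end{proof}

\section{Concluding Remarks}\label{sec:end}

For i.i.d.\ demand and a backlog cost no smaller than the holding cost, we have reduced multi-sourcing, up to an absolute constant factor, to a few newsvendor problems and one static convex program. When the left-tail index is bounded, two suppliers run by a PEIP policy are within a factor of the optimum that depends on the service level but not on the lead times, the prices, or the number of suppliers on offer. A third supplier lowers the worst case of that factor from polynomial to less than logarithmic in $p$, and on the order of $\log\log p$ suppliers make it constant.

The most useful next step would be a small explicit constant in Theorem~\ref{thm:main} or Theorem~\ref{thm:peip}. We have also left open the case $p<1$ and the exact dependence of $\rho_k$ on $\bar\kappa$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

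Allon G, Van Mieghem JA (2010) Global dual sourcing: Tailored base-surge allocation to near- and offshore production. \emph{Management Sci.} 56(1):110--124.

Feng Q, Sethi SP, Yan H, Zhang H (2006) Are base-stock policies optimal in inventory problems with multiple delivery modes? \emph{Oper. Res.} 54(4):801--807.

Fukuda Y (1964) Optimal policies for the inventory problem with negotiable leadtime. \emph{Management Sci.} 10(4):690--708.

Hoffmann-J{\o}rgensen J (1974) Sums of independent Banach space valued random variables. \emph{Studia Math.} 52:159--186.

Hu M (2027) An $e/(e-1)$ guarantee for capped base-surge or dual-index policies in periodic-review dual-sourcing. arXiv:2612.43377.

Kingman JFC (1962) Some inequalities for the queue GI/G/1. \emph{Biometrika} 49:315--324.

Moradi P, Drent M, Arts J, Drent C (2026) Asymptotic optimality of inventory projection in dual-sourcing systems. arXiv:2207.12182, first version 2022.

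Song JS, Zipkin P (2009) Inventories with multiple supply sources and networks of queues with overflow bypasses. \emph{Management Sci.} 55(3):362--372.

Svoboda J, Minner S, Yao M (2021) Typology and literature review on multiple supplier inventory control models. \emph{Eur. J. Oper. Res.} 293(1):1--23.

Szarek SJ (1976) On the best constants in the Khinchin inequality. \emph{Studia Math.} 58:197--208.

Talagrand M (2005) \emph{The Generic Chaining} (Springer, Berlin).

Tong W, Xu Y (2026) Improved asymptotic approximation guarantees for continuous-review lost-sales and dual-sourcing inventory models. arXiv:2611.24889.

van Jaarsveld W, Arts J (2024) Projected inventory-level policies for lost sales inventory systems: Asymptotic optimality in two regimes. \emph{Oper. Res.}; arXiv:2101.07519.

Veeraraghavan S, Scheller-Wolf A (2008) Now or later: A simple policy for effective dual sourcing in capacitated systems. \emph{Oper. Res.} 56(4):850--864.

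Whittemore AS, Saunders SC (1977) Optimal inventory under stochastic demand with two supply options. \emph{SIAM J. Appl. Math.} 32(2):293--305.

Xin L (2021) Understanding the performance of capped base-stock policies in lost-sales inventory models. \emph{Oper. Res.} 69(1):61--70.

Xin L (2022) 1.79-approximation algorithms for continuous review single-sourcing lost-sales and dual-sourcing inventory models. \emph{Oper. Res.} 70(1):111--128.

Xin L, Goldberg DA (2018) Asymptotic optimality of tailored base-surge policies in dual-sourcing inventory systems. \emph{Management Sci.} 64(1):437--452.
\par\endgroup

\appendix

\section{Proof of Lemma~\ref{lem:tails}}

(a) Let $y$ be a minimizer in \eqref{eq:B}. The second formula gives $y\le b$, and the first gives $\theta\E(X_n-y)^+\le b$. This proves the first claim. The second is Doob's inequality for the submartingale $(X_j-b)^+$.

(b) Let $G=(\xi_1^2+\dots+\xi_n^2)^{1/2}$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. The Khinchin inequality with constant $\sqrt2$ (Szarek 1976) gives $\E G\le\sqrt2\,\E|\sum_j\sigma_j\xi_j|$. Splitting the sum by sign and using Jensen's inequality gives $\E|\sum_j\sigma_j\xi_j|\le2\E|X_n|$. Since $\E|X_n|\le2B(1,n)\le2b$, we obtain $\E G\le6b$.

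The first claim follows from $G\ge n^{-1/2}\sum_j|\xi_j|$. Next, $G\ge\max_j|\xi_j|$, so some $|\xi_j|$ exceeds $12b$ with probability at most $1/2$. Decomposing by the first such index gives $6b\ge(n/2)\E[|\xi|;|\xi|>12b]$, which implies the second claim.

For the third, let $H=\sum_j(|\xi_j|\wedge a)^2$ and $\bar H=\E H$. Then $\E H^2\le\bar H^2+a^2\bar H$. H\"older's inequality gives
\[
\bar H^3\le(\E\sqrt H)^2\,\E H^2\le36b^2(\bar H^2+a^2\bar H).
\]
Solving for $\bar H$ yields $\bar H\le36b^2+6ab$.

(c) Let $\eta_j=(\xi_j-12b)^+$, so that $n\E\eta_1\le12b$ by (b). The centered sum of the $\eta_j$ is smaller than $X_n$ in convex order. By (a),
\[
\frac b\theta\ge\E\Big(\sum_j\eta_j-13b\Big)^+\ge n\E(\eta_1-13b)^+=n\,e(25b).
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:layer}}

Put $b=B(\theta,n)$, $a=25B(\theta',n')$, and $x=2b+a$. Let $\bar M$ be the maximum over $n$ steps of the walk with increments $\xi_j\wedge a$. Mark time $0$, and then mark each time at which this walk has risen by at least $2b$ since the previous mark. Each such rise is less than $x$. By Lemma~\ref{lem:tails}(a) and the strong Markov property, each further mark occurs with conditional probability at most $1/\theta$. Hence $\P\{\bar M\ge jx\}\le\theta^{-j}$ for $j\in\N$.

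With $J=\lceil R\rceil$, it follows that $\E(\bar M-Jx)^+\le2x\theta^{-J}$. Since $M_n\le\bar M+\sum_{j\le n}(\xi_j-a)^+$, Lemma~\ref{lem:tails}(c) gives
\[
L(u,n)\le Jx+2x+un\,e(a)\le(J+2)x+B(\theta',n').
\]
This proves the first claim.

Now let $\theta\ge1$. The definitions give $\E M_n\le L(\theta,n)$ and $B(\theta,n)\le2L(\theta,n)$. The first claim, with both pairs equal to $(2\theta,n)$ and $R=1$, gives $L(\theta,n)\lesssim B(2\theta,n)\le2B(\theta,n)$. \qed

\section{Proof of Lemma~\ref{lem:psi}}

For $1\le j\le q$ put $k_j=\lfloor q/j\rfloor\ge q/(2j)$ and $d_j=\lfloor n/k_j\rfloor\ge n/(2k_j)$. By \eqref{eq:rules}, $\beta_j=B(2^j-1,d_j)$ is at most $b/k_j$. With $x=50b/q$ we have $25\beta_j\le jx$, so Lemma~\ref{lem:tails}(c) gives
\[
e(jx)\le\frac{\beta_j}{(2^j-1)d_j}\le\frac{2^{2-j}b}{n}.
\]
Since $25b\le(q+1)x$,
\[
(\xi\wedge25b)^2\le(\xi^-)^2+2(|\xi|\wedge x)^2+4\int_x^{(q+1)x}(\xi-y)^+dy .
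\]
The integral has expectation at most $x\sum_{j\le q}e(jx)\le4xb/n$. Apply Lemma~\ref{lem:tails}(b) to the pair $(1,d_1)$ and note that $\E\xi^-=\E|\xi|/2$. The first two terms then have expectations at most $9\kappa^2\beta_1^2/d_1$ and $2(36\beta_1^2+6x\beta_1)/d_1$.

As $\beta_1\le b/q$ and $d_1\ge n/(2q)$, we conclude that $n\,v(25b)\lesssim\kappa^2b^2/q$. Finally, $2\theta n\,e(25b)\le2b$ by Lemma~\ref{lem:tails}(c), and $q\le\theta$. The bound on $\Psi$ follows. \qed

\section{Proof of Lemma~\ref{lem:id}}

A non-negative infinitely divisible demand has a L\'evy measure $\Pi$ on $(0,\infty)$, and $\Pi\ne0$ because demand is not constant. For $s\ge0$,
\[
\log\E e^{-s\xi}=\psi(s)=\int(e^{-sx}-1+sx)\,\Pi(dx).
\]
The function $\psi$ is continuous and unbounded, with $\psi(0)=0$. It satisfies $\psi(2s)\le4\psi(s)$, because $(e^{-y}-1+y)/y^2$ is decreasing.

Choose $s$ with $\psi(s)=1$ and put $W=e^{-s\xi}$. Then $\E W=\exp(1)$ and $\E W^2\le\exp(4)$. The Paley--Zygmund inequality gives $\P\{W>2\}\gtrsim1$, so $\E\xi^-\gtrsim1/s$. Since $(s\xi^-)^2\le2W$, we also have $\E[(\xi^-)^2]\lesssim1/s^2$. Hence $\kappa\lesssim1$. \qed

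\end{document}
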